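# Anticipated Behavior of Karmarkar's Algorithm over Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd showed that an iteration of Karmarkar's algorithm with a rotationally symmetric projected cost vector lowers the potential function by $\Omega(n/\ln n)$ with high probability. We examine what happens when such behavior persists. Call the normalized projected cost vector typical if its sorted components are all within $(\ln n)^{-1/7}$ of the normal quantiles, as they are with high probability under Todd's assumption. Fix $\delta>0$ and let $n$ be large. In any run of typical iterations with exact line search, all but the last $O(\sqrt{\ln n})$ lower the potential by at least $(1-\delta)n/\sqrt{2\ln n}$. The anticipated number of steps for precision $2^{-q}$ thus improves from $O(q\ln n)$ to $O(q\sqrt{\ln n})$.

Conversely, for each fixed $\tau>1$ we construct linear programs whose first $\lfloor\frac{\tau}{2}(\ln n)^{3/2}\rfloor$ iterations are all typical and each lower the potential by $(\tau+o(1))n/\sqrt{2\ln n}$. In this approximate sense, and over this range, the assumptions at different iterations are consistent and our constant is best possible.

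## 1. Introduction

This paper asks whether Karmarkar's algorithm [5] can generate random-looking directions at every iteration of a single problem, and how fast it must converge if it does.

With $n$ variables, the algorithm attains precision $2^{-q}$ in $O(qn)$ iterations. A step may lower the potential function by only a constant, even with exact line search (Anstreicher [1], McDiarmid [7]), and Anstreicher [2] and Powell [11] have given slow examples extending over many steps. To account for the much better performance seen in practice, Todd [12] supposed the projected cost vector to be rotationally symmetric and obtained a decrease of $\Omega(n/\ln n)$ with high probability. If the likely event occurs at each iteration, $O(q\ln n)$ iterations suffice. This is called the anticipated number.

The notion comes from Gonzaga and Todd [3] and was developed for primal-dual methods by Mizuno, Todd and Ye [9]. Nemirovskii [10] had reasoned in a similar spirit, and Minoux [8] gives further probabilistic bounds for one step. As far as we know, these arguments all treat iterations separately, and $O(q\ln n)$ has remained the best anticipated bound for the algorithm. Todd cautions that his assumptions at different iterations might be incompatible.

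We find that compatibility is itself a source of information. Progress in an iteration depends on the length of the projected cost vector as well as its direction. The length can be small enough to make Todd's estimate tight for one step. But while the directions look Gaussian, a length below a certain threshold keeps shrinking at a steady rate, which cannot go on for long. This yields a decrease of nearly $n/\sqrt{2\ln n}$ per iteration and an anticipated bound of $O(q\sqrt{\ln n})$. Unlike Todd's argument, ours needs the likely event at consecutive iterations.

We then show that such runs exist under exact line search, and that they realize every rate $\tau n/\sqrt{2\ln n}$ with $\tau>1$. We prescribe the iterates first and read off the data afterwards, as Greenbaum, Pták and Strakoš [4] do for GMRES. After a random permutation of the variables, each normalized direction is with high probability within $o(1)$, in every component, of a rotationally symmetric vector. The runs have length of order $(\ln n)^{3/2}$, which suffices for any precision that is a fixed power of $1/n$. We do not obtain exact rotational symmetry or longer runs.

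Section 2 describes the algorithm and relates successive iterations. Sections 3 and 4 analyze exact line search and steps of a fixed fraction of the distance to the boundary. Section 5 gives a Gaussian model for a whole run, and Section 6 turns it into a linear program.

## 2. Karmarkar's Algorithm

Let $e$ be the vector of ones. Products and quotients of vectors are componentwise. We write $\langle u\rangle=e^Tu/n$ and $\operatorname{sd}(u)=(\langle u^2\rangle-\langle u\rangle^2)^{1/2}$. The problem is

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},$$

with real data, $Ae=0$, $c^Te>0$ and optimal value zero. The algorithm starts at $x^0=e$ and uses the potential function

$$f(x)=n\ln c^Tx-\sum_i\ln x_i. \tag{1}$$

Neither $f$ nor the scaled search direction changes when $x$ is multiplied by a positive scalar. We therefore let the iterates be positive vectors in the null space $L$ of $A$, without normalizing them. The precision of $x$ is the ratio of its normalized objective value to the initial one. By the arithmetic-geometric mean inequality it satisfies

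$$\Gamma(x):=\frac{c^Tx}{\langle x\rangle\,c^Te}\le\exp\frac{f(x)-f(e)}{n}. \tag{2}$$

At an iterate $x$, let $X=\operatorname{diag}(x)$ and $\bar L=X^{-1}L$. The orthogonal projection of $Xc$ onto $\bar L$ has the form

$$\mu(e+\tau g),\qquad \mu=c^Tx/n,\quad \tau\ge0,\quad\langle g\rangle=0,\quad\langle g^2\rangle=1. \tag{3}$$

Thus $g$ is the normalized projected cost vector and $\tau$ is its relative length. The next iterate is $x_+=X\bar x$, where $\bar x=e-\gamma g$ and $0<\gamma<1/g_{\max}$. It has $\mu_+=\mu(1-\gamma\tau)$.

The vector (3) is orthogonal to $X^{-1}x^*$ for an optimal $x^*$, so it has a nonpositive component. Also, the objective is nonnegative at $\gamma=1/g_{\max}$. Hence

$$1/|g_{\min}|\le\tau\le g_{\max}. \tag{4}$$

The left inequality underlies the estimates in [1] and [12].

The decrease in $f$ is

$$\Delta=-n\ln(1-\gamma\tau)+n\langle\ln(e-\gamma g)\rangle. \tag{5}$$

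The derivative of $\Delta/n$ in $\gamma$ is $\tau/(1-\gamma\tau)-\gamma\langle g^2/\bar x\rangle$, which is at least $\tau-\gamma/(1-\gamma g_{\max})$. Integrating this, and applying Jensen's inequality to (5), gives

$$\gamma\tau-\frac{\gamma^2}{2(1-\gamma g_{\max})}\le\frac\Delta n\le-\ln(1-\gamma\tau). \tag{6}$$

Exact line search maximizes $\Delta$. By the bound on the derivative and (4), it chooses

$$\gamma\ge\frac1{g_{\max}+1/\tau}\ge\frac1{g_{\max}+|g_{\min}|}. \tag{7}$$

Any stationary point of $\Delta$ is its unique maximizer (see also [13]). Indeed, $\Delta=\sum_i\ln(1+\gamma'(\tau-g_i))$ is strictly concave in $\gamma'=\gamma/(1-\gamma\tau)$. If $\tau=g_{\max}$, the search ends at an optimal solution. Whenever we mention the quantities $g^k,\tau_k$ of iteration $k$, it is understood that the algorithm has not stopped earlier.

We need two inequalities linking $\tau$ to its next value $\tau_+$. Since $Xc-\mu(e+\tau g)$ is orthogonal to $\bar L$, the vector $X_+c-\mu\bar x(e+\tau g)$ is orthogonal to $\bar L_+$. So $\mu_+\tau_+g_+$ is the projection of $\mu\bar x(e+\tau g)$ onto $\bar L_+\cap e^\perp$. This is no longer than the projection onto $e^\perp$, and therefore

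$$(1-\gamma\tau)^2\tau_+^2\le(\tau-\gamma)^2-2\gamma\tau(\tau-\gamma)\langle g^3\rangle+\gamma^2\tau^2(\langle g^4\rangle-1). \tag{8}$$

Next, $e/\bar x=X_+^{-1}x$ lies in $\bar L_+$, so $\mu=\mu_+\langle(e+\tau_+g_+)/\bar x\rangle$. By the Cauchy–Schwarz inequality,

$$\frac1{1-\gamma\tau}\le\langle e/\bar x\rangle+\tau_+\operatorname{sd}(e/\bar x). \tag{9}$$

## 3. Analysis of Successive Potential Differences

In our normalization, the assumption of [12] reads:

$$g\text{ is uniformly distributed on }\{u:\langle u\rangle=0,\ \langle u^2\rangle=1\}. \tag{10}$$

Put $\ell=\sqrt{2\ln n}$ and $\epsilon_n=(\ln n)^{-1/7}$. Let $Q$ be the upper tail function of the standard normal distribution, and define $z_1<\dots<z_n$ by $Q(z_i)=(n+1-i)/(n+1)$. We call $g$ *typical* if, for every $i$, its $i$th smallest component is within $\epsilon_n$ of $z_i$.

Since $z_n\sim\ell$, $z_{n+1-i}=-z_i$ and $\langle z^4\rangle=O(1)$, typical vectors satisfy, uniformly,

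$$g_{\max}\sim\ell,\qquad|g_{\min}|\sim\ell,\qquad\langle g^3\rangle=o(1),\qquad\langle g^4\rangle=O(1). \tag{11}$$

Throughout, $n$ is large and $b$ denotes a positive constant whose value may change. A quantity is *negligible* if it is $O((\ln n)^{-p})$ for every fixed $p$.

We first check that, under (10), $g$ is typical except with negligible probability. The sorted components of a vector $u$ are within $\epsilon$ of the $z_i$ provided that, for both signs and every $\zeta=z_i\ge0$,

$$\#\{j:\pm u_j>\zeta+\epsilon\}<J\le\#\{j:\pm u_j>\zeta-\epsilon\},\qquad J:=(n+1)Q(\zeta). \tag{12}$$

For $\zeta\ge-1$, the ratio $-Q'(\zeta)/Q(\zeta)$ lies between $b(2+\zeta)$ and $2+\zeta$. So for $\zeta\ge0$ and $0\le\epsilon\le1$,

$$Q(\zeta+\epsilon)\le e^{-b(1+\zeta)\epsilon}Q(\zeta),\qquad Q(\zeta-\epsilon)\ge e^{b(1+\zeta)\epsilon}Q(\zeta). \tag{13}$$

Under (10) we may write $g=(h-\langle h\rangle e)/\operatorname{sd}(h)$ with $h$ standard normal. Take $u=h$ and $\epsilon=\epsilon_n/2$. The two counts in (12) are binomial, with means at most $Je^{-a}$ and at least $Je^{a}$, where $a=b(1+\zeta)\epsilon$. By Chernoff's bounds, (12) fails with probability at most $2\exp(-bJ\min\{a,a^2\})$.

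For $J\le\sqrt n$ we have $\zeta\ge\frac12\sqrt{\ln n}$, and hence $a\ge b(\ln n)^{1/3}$. For $J>\sqrt n$ the bound is at most $2\exp(-b\sqrt n\,\epsilon^2)$. The sum over $J$ is therefore negligible. Finally, by Chebyshev's inequality, $|\langle h\rangle|$ and $|\operatorname{sd}(h)-1|$ are at most $n^{-1/3}$ except with negligible probability. This proves the claim.

Now fix $\delta\in(0,1)$ and consider a typical iteration with exact line search. By (4), (7) and (11),

$$b/\ell\le\gamma\le(1+o(1))/\ell,\qquad \gamma\le(1+o(1))\tau. \tag{14}$$

Suppose that $\tau\le1-\delta$. By (11), the right side of (8) is $(\tau-\gamma)^2+o(\gamma\tau)$. On the other hand,

$$(1-\gamma\tau)^2\tau^2-(\tau-\gamma)^2=\gamma(1-\tau^2)(2\tau-\gamma-\gamma\tau^2)\ge(1-o(1))\delta\gamma\tau.$$

It follows that $\tau^2-\tau_+^2\ge\delta\gamma\tau/2$, and so

$$\tau_+\le\tau-\delta\gamma/4\le\tau-b\delta/\ell. \tag{15}$$

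In particular $\tau_+\le1-\delta$, and the argument repeats as long as the directions stay typical. Since $\tau$ is always positive, it can repeat only $O(\ell/\delta)$ times. Any longer run of typical iterations must therefore begin with $\tau>1-\delta$.

Using the trial step $\gamma=(1-\ell^{-1/2})/g_{\max}$ in (6), we see that line search in a typical iteration achieves

$$\Delta/n\ge(1-o(1))\tau/\ell-O(\ell^{-3/2}). \tag{16}$$

Replacing $\delta$ by $\delta/2$, we arrive at the following result.

**Theorem 1.** *For each $\delta\in(0,1)$ there is an $M$ such that the following holds for all large $n$ and every problem (P). If exact line search is used and $g^k,\dots,g^{k+r}$ are typical, where $r=\lceil M\sqrt{\ln n}\,\rceil$, then*

$$f(x^k)-f(x^{k+1})\ge(1-\delta)\frac n{\sqrt{2\ln n}}.$$

Suppose now that (P) is random and that each of $g^0,\dots,g^K$ satisfies (10). Take $\delta=1/2$. Each $k\le K-r$ satisfies the hypothesis of Theorem 1 except with negligible probability. By Markov's inequality, at least half of them do so with probability tending to one. The other iterations do not increase $f$, so (2) gives:

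**Corollary 1.** *There is an absolute constant $M'$ with the following property. Let $q\ge1$ and $K\ge M'q\sqrt{\ln n}$, and use exact line search. If $n$ is large and $g^0,\dots,g^K$ are typical, then $\Gamma(x^K)\le2^{-q}$. If instead each of them satisfies (10), whatever their joint distribution, the same holds with probability tending to one.*

No argument confined to one iteration can give this. For any normalized $g$, let $e_i$ be a unit vector with $g_i=g_{\min}$, and take $L=\operatorname{span}\{e,g,e_i\}$ and $c=e+g/|g_{\min}|$. The optimal value is zero, the first direction is $g$, and $\tau_0=1/|g_{\min}|$. If $g$ is typical, (6) gives $\Delta=O(n/\ln n)$.

## 4. Analysis of a Fixed Step Fraction

Suppose instead that $\gamma=\lambda/g_{\max}$ for a fixed $\lambda\in(0,1)$. Then (14) still holds, and hence so does (15). For this rule we can also bound $\tau$ from above.

In a typical iteration $-2\le\gamma g_i\le\lambda$ for all $i$. Expanding $(1-\gamma g_i)^{-1}$ and its square to third order and using (11), we get

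$$\langle e/\bar x\rangle=1+\gamma^2+o(\gamma^3),\qquad\operatorname{sd}(e/\bar x)=\gamma(1+o(\gamma)).$$

Let $\tau\ge1+\delta$, so that $\tau^2-1\ge\delta\tau^2/2$. Since $\gamma\tau\le1$, (9) gives

$$\tau_+\ge(1-o(\gamma))\bigl(\tau+\gamma(\tau^2-1)-o(\gamma^2)\bigr)\ge\tau(1+\delta\gamma\tau/4).$$

Hence $1/\tau_+\le1/\tau-\delta\gamma/5$, which again can happen only $O(\ell/\delta)$ times in succession. A sufficiently long typical run therefore begins with $|\tau-1|<\delta$, and then (6) gives $\Delta/n=\gamma\tau+O(\gamma^2)$.

**Theorem 2.** *For all $\lambda,\delta\in(0,1)$ there is an $M$ such that the following holds for all large $n$ and every problem (P). If each step goes a fraction $\lambda$ of the way to the boundary and $g^k,\dots,g^{k+r}$ are typical, where $r=\lceil M\sqrt{\ln n}\,\rceil$, then*

$$(1-\delta)\frac{\lambda n}{\sqrt{2\ln n}}\le f(x^k)-f(x^{k+1})\le(1+\delta)\frac{\lambda n}{\sqrt{2\ln n}}.$$

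We do not construct long typical runs for this rule. The examples below use exact line search, for which they show that the corresponding upper bound fails.

## 5. A Gaussian Model for the Iterates

From now on $\tau>1$ is a fixed number, on which constants may depend, and

$$\gamma=\frac1{z_n},\quad\eta=1-\gamma\tau,\quad\kappa=1+\frac\gamma\tau,\quad\rho=\frac\eta\kappa,\quad\theta=\frac\gamma{\tau+\gamma},\quad K=\Bigl\lfloor\frac\tau2(\ln n)^{3/2}\Bigr\rfloor.$$

Note that $\kappa\eta<1$ and $1-\rho=\theta(1+\tau^2)$.

We specify a run one variable at a time. A *path* is a sequence $w^0,\dots,w^K$ of numbers less than $1/\gamma$. It determines

$$t^k=1+\tau w^k,\qquad x^0=1,\qquad \frac{x^{k+1}}{x^k}=\frac{1-\gamma w^k}{\kappa}=1-\theta t^k>0,$$

and the array $H_{kj}=t^kx^j/x^k$ for $0\le k\le K$ and $0\le j\le K+1$. Given $n$ paths, we regard $w^k,t^k,x^k$ as vectors in $\mathbb R^n$.

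Suppose that path 1 has $w^k\equiv\tau$, so that $x_1^k=\rho^k$, and that path 2 has $t^k\equiv0$. Suppose also that, for some $N>0$, the sums over all $n$ paths satisfy

$$\sum H_{kj}=N\rho^{j-k}\qquad(0\le k\le K,\ 0\le j\le K+1), \tag{17}$$

$$\sum x^{k-1}/x^k=n/\rho\qquad(1\le k\le K). \tag{18}$$

Take $c=e_1$, and let $A$ have full row rank and null space $L=\operatorname{span}\{x^0,\dots,x^{K+1},e_2\}$. This defines a problem (P), with optimal value zero at $ne_2$. *We claim that exact line search generates $x^0,\dots,x^K$ on it, up to scaling.*

To see this, put $s^k=\rho^kt^k/(Nx^k)$. By (17), $(s^k)^Tx^j=\rho^j=c^Tx^j$ for all $j$. Also $(s^k)^Te_2=0=c^Te_2$, so $c-s^k$ is orthogonal to $L$. Moreover $\theta t^k=(x^k-x^{k+1})/x^k$ lies in the scaled null space at $x^k$. The projection (3) at $x^k$ is therefore $\rho^kt^k/N$, and

$$g^k=\frac{t^k-\langle t^k\rangle e}{\operatorname{sd}(t^k)},\qquad\tau_k=\frac{\operatorname{sd}(t^k)}{\langle t^k\rangle},\qquad\langle t^k\rangle=\frac Nn,\qquad\langle(t^k)^2\rangle=\frac Nn(1+\tau^2). \tag{19}$$

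The last two equations follow from (17) with $j=k$ and $j=k+1$.

Up to scaling, the search ray consists of the points $x^k(e-\theta't^k)$. At $\theta'=\theta$ the derivative of $f$ along it is $\theta^{-1}(\sum_ix_i^k/x_i^{k+1}-n/\rho)$, which vanishes by (18). This proves the claim.

We next find a random path that satisfies the equations (17) with $j\ge k$ in expectation. Set $y_0=0$ and define $y_{r+1}\in[0,1/\tau]$ by

$$(1-\tau y_{r+1})(1+\gamma y_{r+1})=\eta(1+\gamma^2)(1-\tau y_r). \tag{20}$$

The left side decreases from 1 to 0 on this interval, so the solution is unique, and $y_1=\gamma$. Substitute

$$y_{r+1}=y_r+\gamma(1-\tau y_r)U \tag{21}$$

in (20), cancel $1-\tau y_r$, subtract 1 and divide by $\gamma$. The implicit function theorem shows that $U=U(\gamma,y_r)$, where $U$ is smooth for small $\gamma$ and $0\le y\le1/\tau$, with $U(0,y)=1+y/\tau$. Thus $y_r$ increases to $1/\tau$, and

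$$1-\tau y_r\le(1-\gamma/2)^r,\qquad y_{r+1}\le4y_r\quad(r\ge1).$$

Define

$$C_r=\ln(1+\gamma y_{r+1})-\ln(1+\gamma y_r)>0,$$

so that $C_0=\ln(1+\gamma^2)$ and $\sum_{r\ge0}C_r=\ln\kappa$. *We claim that $C_{|r|}$ is a covariance sequence.* It suffices to show that

$$S(\varphi)=C_0+2\sum_{r\ge1}C_r\cos r\varphi$$

is positive on $[0,\pi]$.

By (21), $C_r$ is $\gamma^2(1-\tau y_r)$ times a smooth function of $(\gamma,y_r)$, equal to $1+y_r/\tau$ at $\gamma=0$. Taking a difference in $r$ produces another factor $\gamma$, again multiplied by $1-\tau y_r$ and a smooth function. Hence the $p$th differences of $C_r$ are $O(\gamma^{2+p}(1-\gamma/2)^r)$ for $p\le3$, and $C_0-C_1=\gamma^3(\tau-1/\tau+O(\gamma))$. Now

$$(1-\cos\varphi)S(\varphi)=C_0-C_1-\sum_{r\ge1}(C_{r+1}-2C_r+C_{r-1})\cos r\varphi,$$

and summation by parts bounds the last sum by $O(\gamma^4/\varphi)$. So there is a constant $\omega_0$ such that $S(\varphi)>0$ for $\varphi\ge\omega_0\gamma$.

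For the remaining frequencies, (21) is an Euler scheme, with local error $O(\gamma^2)$, for $y'=(1-\tau y)(1+y/\tau)$, $y(0)=0$. The solution has

$$y'(T)=\sigma^2\operatorname{sech}^2(\sigma T+d),\qquad\sigma=\tfrac12(\tau+1/\tau),\quad d=\ln\tau>0.$$

In view of the exponential bound on $C_r$, the ratio $S(\gamma\omega)/\gamma$ converges to $2\int_0^\infty y'(T)\cos\omega T\,dT$, uniformly on $[0,\omega_0]$. After rescaling $T$, we need only show that

$$I(\omega)=\int_0^\infty\operatorname{sech}^2(T+d)\,e^{i\omega T}dT$$

has positive real part for every $\omega\ge0$.

This is clear for $\omega=0$. For $\omega>0$, integrate around the half-strip $\operatorname{Re}T\ge0$, $0\le\operatorname{Im}T\le\pi$, which contains no pole. Since $\operatorname{sech}^2$ has period $i\pi$,

$$(1-e^{-\pi\omega})I(\omega)=i\int_0^\pi\operatorname{sech}^2(d+iv)e^{-\omega v}dv.$$

Taking real parts and pairing $v$ with $\pi-v$ gives

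$$(1-e^{-\pi\omega})\operatorname{Re}I(\omega)=\int_0^{\pi/2}\frac{\sinh2d\,\sin2v}{2(\sinh^2d+\cos^2v)^2}\bigl(e^{-\omega v}-e^{-\omega(\pi-v)}\bigr)dv>0,$$

which proves the claim.

Let $(V^k)$ be the centered stationary Gaussian sequence with covariances $C_{|r|}$. Define a random path by

$$1-\gamma w^k=\exp(V^k-C_0/2).$$

Put $\Pi_r=\prod_{p=1}^r(1+\gamma y_p)\le\kappa^r$. A sum of $r$ consecutive $V^k$ has variance $2\ln\Pi_r-rC_0$. Hence

$$E\frac{x^{k+r}}{x^k}=\frac{\Pi_r}{\kappa^r(1+\gamma^2)^r}\le1,\qquad E\frac{x^{k-r}}{x^k}=\kappa^r\Pi_r\le\rho^{-r}. \tag{22}$$

Let $Y=\ln(x^j/x^k)$. Weighting the Gaussian measure by $e^Y$ shifts $V^k$ by $\operatorname{Cov}(Y,V^k)$, so

$$EH_{kj}=(Ee^Y)\Bigl[1+\frac\tau\gamma\bigl(1-e^{\operatorname{Cov}(Y,V^k)}\bigr)\Bigr].$$

For $j=k+r$ the covariance is $\ln(1+\gamma y_r)$, and the bracket is $1-\tau y_r$. By (20), $(1-\tau y_r)\Pi_r=\eta^r(1+\gamma^2)^r$.

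For $j=k-r$ the covariance is $C_0-\ln(1+\gamma y_{r+1})$, and the bracket is $\beta(y_{r+1})$, where $\beta(y)=(\eta+(\tau+\gamma)y)/(1+\gamma y)$. We conclude that

$$EH_{k,k+r}=\rho^r,\qquad EH_{k,k-r}=\rho^{-r}B_r,\qquad B_r:=\eta^r\Pi_r\,\beta(y_{r+1}). \tag{23}$$

It remains to estimate the shortfall $D_r=1-B_r$ in the equations with $j<k$. We have $B_0=1$ and $\ln(B_r/B_{r-1})=F(\gamma,y_r)$, where

$$F(\gamma,y)=\ln\frac{\eta(1+\gamma y)\,\beta(y+\gamma(1-\tau y)U(\gamma,y))}{\beta(y)}.$$

This smooth function vanishes when $\gamma=0$. It also vanishes when $y=0$, because $U(\gamma,0)=1$, $\beta(0)=\eta$ and $\beta(\gamma)=1$. Moreover

$$\partial_\gamma F(0,y)=y-\tau+\frac{(1-\tau y)(\tau+y)}{1+\tau y}=-\frac{2(\tau^2-1)y}{1+\tau y}.$$

Thus $-F/(\gamma y)$ lies between two positive constants. In particular $B_r$ decreases, and for $r\ge1$,

$$B_r-B_{r+1}\le B_r|F(\gamma,y_{r+1})|=O\bigl(B_r|F(\gamma,y_r)|\bigr)=O(B_{r-1}-B_r)=O(D_r).$$

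Consequently

$$D_1=\Theta(\gamma^2),\qquad bD_{r+1}\le D_r\le D_{r+1}<1\quad(r\ge1). \tag{24}$$

## 6. Consistency of Typical Behavior

We now choose $n$ paths that satisfy (17) and (18) exactly. Most are samples from the Gaussian model. The shortfall is supplied by the variables that block the line searches, each of which falls by a factor of order $n\gamma$ in one step.

Put $R=(\ln n)^{1/6}$ and $\xi=\exp(-R^2/32)$. Then $\xi$ is negligible, but $\xi=n^{-o(1)}$. The notation $O^*(\cdot)$ suppresses fixed powers of $\ln n$. Besides paths 1 and 2, we use four families.

**Tail paths.** For each $k<K$ and each $i<n$ with $|z_i|>R/2$, take a path with $w^k=z_i$ and $t^r=0$ for $r\ne k$. There are $O^*(n\xi^4)$ of these.

Since $Q(z_{n-1})=2Q(z_n)$, we have $z_n-z_{n-1}\ge b/z_n$, and so $b/\ln n\le1-\gamma z_i\le2$. Thus all $H_{rj}$ and $x^j/x^r$ are $O^*(1)$ on a tail path.

**Bulk paths.** Let $m$ be the least multiple of $2(K+1)$ exceeding $n\xi$. Reserve $m+K$ paths for the last two families. The number still unassigned is $n_0=n(1-O(\xi))$, and we set

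$$N=n_0+m\xi^2=n(1-O(\xi)).$$

Write $v^k=-V^k/\sqrt{C_0}$, and let $\mathcal E$ be the event that $|v^k|\le R$ for $0\le k\le K$. Draw $n_0$ independent paths from the model conditioned on $\mathcal E$. On $\mathcal E$,

$$w^k=v^k+O(\gamma R^2)=v^k+o(\epsilon_n).$$

Consider a quantity $\psi e^Y$, where $Y=\ln(x^j/x^k)$ and $\psi$ is $1$ or $t^k$. Weighting the Gaussian measure by $e^{pY}$, for $p=0,1,2$, shifts each $v^r$ by $O(\ln\kappa/\sqrt{C_0})=O(1)$. Under each of these measures, $E\psi^2=O(1)$ and $\mathcal E$ fails with probability $O(e^{-R^2/3})$. By the Cauchy–Schwarz inequality, conditioning on $\mathcal E$ changes $E\psi e^Y$ by $O(\xi^4)Ee^Y$.

Furthermore, $\operatorname{Var}Y\le2(K+1)\ln\kappa=(2^{-1/2}+o(1))\ln n$, so

$$E\psi^2e^{2Y}=O(e^{\operatorname{Var}Y})(Ee^Y)^2=O(n^{3/4})(Ee^Y)^2.$$

By Chebyshev's inequality, with probability tending to one all $O(K^2)$ sample averages are within $n^{-1/10}Ee^Y$ of their means.

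We also use the Dvoretzky–Kiefer–Wolfowitz inequality [6]. It bounds by $2e^{-2n_0a^2}$ the probability that an empirical distribution function of $n_0$ independent samples errs anywhere by more than $a$. We apply it to each $\pm v^k$ with $a=n^{-1/3}$.

Fix a sample for which all these estimates hold. By (22) and (23), averages over the bulk satisfy

$$\begin{aligned}
\operatorname{avg}H_{kj}&=\rho^{j-k}+O(\xi^4)&&(j\ge k),\\
\operatorname{avg}H_{kj}&=\rho^{j-k}\bigl(B_{k-j}+O(\xi^4)\bigr)&&(j<k),\\
\operatorname{avg}x^{k-1}/x^k&=\kappa(1+\gamma^2)+O(\xi^4),\\
\operatorname{avg}x^k&\le1+O(\xi^4).
\end{aligned} \tag{25}$$

For either sign, the fraction $P(\zeta)$ of bulk paths with $\pm w^k>\zeta$ satisfies

$$\begin{aligned}
P(\zeta)&\le(1+O(\xi))\,Q(\zeta-\epsilon_n/4)&&\text{for all }\zeta,\\
P(\zeta)&\ge(1-O(\xi))\,Q(\zeta+\epsilon_n/4)&&\text{for }\zeta\le R/2.
\end{aligned} \tag{26}$$

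Here we have used $|v^k|\le R$, $n^{-1/3}\le\xi Q(R)$ and $e^{-R^2/3}\le\xi Q(R/2+1)$.

The last two families depend on parameters. These are a vector $(a_k)$ and a symmetric matrix $(G_{kr})$, both indexed by $0,\dots,K$, together with numbers $d_{kj}$ for $0\le j<k\le K$ and $p_k$ for $1\le k\le K$. Let $\mathcal B$ be the closed box in which each parameter is within $\xi^{1/2}$ of its central value:

$$a_k^\circ=1,\qquad G_{kr}^\circ=(1+\tau^2)\rho^{|k-r|},\qquad d_{kj}^\circ=D_{k-j},\qquad p_k^\circ=\frac1\rho-\kappa(1+\gamma^2)\sim\gamma\tau.$$

The eigenvalues of $G^\circ$ are at least $(1-\rho)/(1+\rho)\ge b\gamma$. So throughout $\mathcal B$ the matrix $G$ is positive definite. Also $d_{kj}\sim D_{k-j}$ by (24), and $p_k\sim\gamma\tau$.

**Correction paths.** These $m$ paths are divided equally among the $2(K+1)$ choices

$$(t^0,\dots,t^K)^T=\xi^2a\pm\xi\sqrt{K+1}\;G^{1/2}e_r,\qquad0\le r\le K.$$

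Every $t^k$ is $O^*(\xi)$. The average of $t^k$ is $\xi^2a_k$, and that of $t^kt^r$ is $\xi^2G_{kr}+O(\xi^4)$. For $j\ge k$, expanding $H_{kj}=t^k\prod_{r=k}^{j-1}(1-\theta t^r)$ shows that this family contributes

$$m\xi^2\Bigl(a_k-\theta\sum_{r=k}^{j-1}G_{kr}+O^*(\xi)\Bigr) \tag{27}$$

to (17). For $j<k$ it contributes $O^*(m\xi)$. All its ratios $x^j/x^k$ are $1+o(1)$.

**Blocking paths.** For each $k=1,\dots,K$, take the path with

$$x^j=\rho^j\frac{d_{kj}}{d_{k0}}\ \ (j<k),\qquad x^k=\frac{x^{k-1}}{np_k},\qquad t^k=\frac{Nd_{k,k-1}}{n\rho p_k},\qquad t^r=0\ \ (r>k).$$

The values $x^0,\dots,x^k$ determine $t^0,\dots,t^{k-1}$. By design,

$$H_{kj}=Nd_{kj}\,\rho^{j-k}\quad(j<k),\qquad x^{k-1}/x^k=np_k. \tag{28}$$

For $r\le k-2$, (24) shows that $1-\gamma w^r=\eta d_{k,r+1}/d_{kr}$ lies in $[b,1+o(1)]$. It also shows that $t^k=O(\gamma)$. Hence

$$w^{k-1}=z_n-O^*(1/n),\qquad|w^r|\le(1-b)z_n\quad(r\ne k-1). \tag{29}$$

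Again by (24), $x^j/x^r\le2$ for $j\ge r$, and $x^j/x^r=O(\gamma^{-2})\rho^{j-r}$ for $j<r<k$. So, apart from the entries in (28), this path has $H_{rj}=O^*(\max\{1,\rho^{j-r}\})$ and $x^{r-1}/x^r=O(1)$. The same bounds hold for paths 1 and 2.

We now add the contributions of all paths, using (25), (27) and (28). In (17) with $j\ge k$, subtract $n_0\rho^{j-k}$ and divide by $m\xi^2\ge n\xi^3$. In (17) with $j<k$, divide by $N\rho^{j-k}$. In (18), divide by $n$. The equations become

$$\begin{aligned}
a_k-\theta\sum_{r=k}^{j-1}G_{kr}&=\rho^{j-k}+E_{kj}&&(j\ge k),\\
d_{kj}&=D_{k-j}+E_{kj}&&(j<k),\\
p_k&=p_k^\circ+E_k,
\end{aligned}$$

where the error terms are continuous functions of the parameters and are $O^*(\xi)$ uniformly on $\mathcal B$. Since $1-\rho=\theta(1+\tau^2)$, the first group is equivalent to

$$a_k=1+E_{kk},\qquad G_{kr}=G_{kr}^\circ+(E_{kr}-E_{k,r+1})/\theta\quad(k\le r\le K).$$

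The whole system is thus a fixed-point equation for a continuous map that takes $\mathcal B$ to within $O^*(\xi)$ of its center, and hence into itself. Brouwer's theorem supplies a solution. By Section 5 we obtain a problem (P) whose iterates are $x^0,\dots,x^K$.

Next we show that its directions are typical. By (19), $\tau_k=\tau+O(\xi)$ and $\|g^k-w^k\|_\infty=O^*(\xi)$. It therefore suffices to verify (12) for $u=w^k$, $k<K$, with $\epsilon=\epsilon_n/2$.

Consider the right inequality in (12). If $\zeta>R/2$, the required $J$ components come from the tail paths together with, for the plus sign, blocking path $k+1$. If $\zeta\le R/2$, then by (26) and (13) the bulk supplies at least $(1-O(\xi))nQ(\zeta-\epsilon/2)\ge J$ of them.

For the left inequality, the bulk contributes at most $(1+O(\xi))e^{-b\epsilon}J$. Every other contribution is a negligible fraction of $J$:

- The tail paths belonging to iteration $k$, together with blocking path $k+1$, contribute at most $(n+1)Q(\max\{\zeta+\epsilon,R/2\})$. This is at most $e^{-bR\epsilon}J$ if $\zeta\ge R/4$, and at most $JQ(R/2)/Q(R/4)$ otherwise. Both factors are negligible, since $R\epsilon=\frac12(\ln n)^{1/42}$.
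- The other blocking paths number fewer than $K$. By (29) they contribute only if $\zeta\le(1-b)z_n$, in which case $J\ge n^b$.
- The remaining $O(n\xi)$ paths have $|w^k|\le\tau$. They contribute only if $J\ge bn$.

The total is less than $J$, so $g^0,\dots,g^{K-1}$ are typical.

By (16) and the upper bound in (6), each of these iterations lowers $f$ by $(\tau+o(1))n/\ell$. Through (2) this bounds $\Gamma(x^k)$ from above. For a lower bound, (25) gives $\langle x^k\rangle\le1+o(1)$, because the $O(n\xi)$ paths outside the bulk have $x^k\le2$. Hence, for $k\le K$,

$$(1-o(1))\rho^k\le\Gamma(x^k)\le\exp\bigl(-k(\tau-o(1))/\ell\bigr).$$

Finally, $\ln(1/\rho)\sim(\tau+1/\tau)/\ell$ and $K\tau/\ell\sim\tau^2\ln n/(2\sqrt2)$, where $2\sqrt2<3$. This establishes our second main result.

**Theorem 3.** *Fix $\tau>1$. For every large $n$ there is a problem (P) on which the algorithm with exact line search behaves as follows.*

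*(a) Each of the first $K=\lfloor\frac\tau2(\ln n)^{3/2}\rfloor$ iterations has a typical projected cost vector and lowers the potential function by $(\tau+o(1))n/\sqrt{2\ln n}$.*

*(b) For $1\le q\le\frac{\tau^2}3\log_2n$, precision $2^{-q}$ is reached within these $K$ iterations, and the number $k(q)$ required satisfies*

$$\frac{1-o(1)}{\tau+1/\tau}\le\frac{k(q)}{q\ln2\,\sqrt{2\ln n}}\le\frac{1+o(1)}\tau.$$

Taking $\tau$ close to 1 shows that the factor $1-\delta$ in Theorem 1 cannot be replaced by any constant greater than 1, whatever the value of $M$. Part (b) shows that the order $q\sqrt{\ln n}$ in Corollary 1 is best possible for typical runs whenever $q=O(\ln n)$.

To compare Theorem 3 with (10), apply one uniformly random permutation to the variables of the problem. This applies the same permutation to every $g^k$. Independently, draw $u$ from the distribution (10). Form $u^k$ by arranging the components of $u$ in the same order as those of $g^k$, with ties broken before the permutation is applied.

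Each $u^k$ consists of the sorted components of $u$ in an independent, uniformly random order, so it has the distribution (10). Since $u$ is typical with probability tending to one, we have:

**Corollary 2.** *For each fixed $\tau>1$ there are a random problem (P), satisfying (a) and (b), and random vectors $u^0,\dots,u^{K-1}$, each satisfying (10) exactly, such that*

$$\max_{k<K}\|g^k-u^k\|_\infty\le2(\ln n)^{-1/7}$$

*with probability tending to one as $n\to\infty$.*
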